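\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cI}{\mathcal{I}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\CC}{\mathbb{C}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\bra}[1]{\langle #1|}
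\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Kraus rank of universal recovery maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The loss of quantum relative entropy under a channel bounds the error with which the input can be recovered. Junge, Renner, Sutter, Wilde and Winter showed that one recovery map serves all inputs. We show that this universality can require a large environment. If one qubit is discarded and a $d$-dimensional system is kept, a recovery map tailored to the input needs only two Kraus operators. We construct reference states for which \emph{every} universal recovery map needs at least $d$, and still at least $cd/2$ if the remainder term is multiplied by a constant $c\in(0,1]$. In infinite dimensions there is a reference state for which no finite number suffices. We also determine the trade-off with accuracy. For finite-dimensional channels with $r\geq2$ Kraus operators and inputs with loss at most $\eps\leq1/r$, the optimal worst-case infidelity of a single recovery map with $k\geq r$ Kraus operators is $\eps\bigl(1+\frac rk\log\frac1\eps\bigr)$, up to absolute constants.
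\end{abstract}

\section{Introduction}

Let $\cN$ be a quantum channel, i.e., a trace-preserving completely positive map, from $A$ to $B$. Let $\sigma$ be a positive operator on $A$ and put $\tau:=\cN(\sigma)$. Unless we say otherwise, Hilbert spaces are finite-dimensional and $\sigma$ and $\tau$ are positive definite. The latter amounts to restricting $A$ and $B$ to their supports. Logarithms are natural. The \emph{loss} of a state $\rho$ on $A$ is
\begin{align}
\Delta(\rho):=D(\rho\|\sigma)-D\bigl(\cN(\rho)\|\tau\bigr)\ ,
\end{align}
where $D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)$. It is non-negative and does not change when $\sigma$ is rescaled. By a theorem of Petz~\cite{Petz88}, it vanishes exactly when some channel undoes $\cN$ on both $\rho$ and $\sigma$.

Following the work of Fawzi and Renner~\cite{FR15}, robust versions of this theorem have been obtained in the form
\begin{align}\label{eq_recovery}
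\Delta(\rho)\geq-2\log F\bigl(\rho,(\cR\circ\cN)(\rho)\bigr)\ ,
\end{align}
where $\cR$ is a channel from $B$ to $A$ and $F(\rho,\omega):=\norm{\sqrt\rho\sqrt\omega}_1$. They use the \emph{rotated Petz maps}
\begin{align}
\cP_t:X\mapsto\sigma^{\frac{1+\ci t}2}\,\cN^\dagger\bigl(\tau^{-\frac{1+\ci t}2}X\tau^{-\frac{1-\ci t}2}\bigr)\,\sigma^{\frac{1-\ci t}2}\ ,\qquad t\in\R\ .
\end{align}
Wilde~\cite{Wilde15} proved~\eqref{eq_recovery} with the fidelity optimized over $t$ separately for each $\rho$. Junge, Renner, Sutter, Wilde and Winter~\cite{JRSWW} then showed that
\begin{align}\label{eq_JRSWW}
\Delta(\rho)\geq-2\int_\R\di t\,\beta_0(t)\log F\bigl(\rho,(\cP_t\circ\cN)(\rho)\bigr)\ ,\qquad\beta_0(t):=\frac{\pi}{2(\cosh(\pi t)+1)}\ .
\end{align}
By concavity the mixture $\int\di t\,\beta_0(t)\cP_t$ is therefore \emph{universal}: it satisfies~\eqref{eq_recovery} for all $\rho$ at once.

The \emph{Kraus rank} $\rk\cR$ of a channel is the least number of Kraus operators that represent it. Equivalently, it is the least dimension of the environment that is discarded in an isometric implementation. Here any classical randomness is counted as part of the environment. Each $\cP_t$ has Kraus rank at most $\rk\cN$, and by~\eqref{eq_JRSWW} some $\cP_t$ satisfies~\eqref{eq_recovery} for any given $\rho$. So a known state can be recovered with an environment no larger than that of the noise. The universal map, being a continuous mixture, comes with no such guarantee. We ask whether this is a feature of the construction in~\cite{JRSWW} or of universality itself.

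\paragraph{Result.} It is a feature of universality. Let $\cN$ discard one qubit and keep a system of dimension $d$, so that $\rk\cN=2$. We give an explicit $\sigma$ such that every channel $\cR$ satisfying~\eqref{eq_recovery} for all $\rho$ has
\begin{align}
\rk\cR\geq d\ .
\end{align}
Thus, to restore one lost qubit, a universal recovery map may have to discard as many qubits as it receives. Nothing is assumed about the form of $\cR$, and a bound linear in $d$ persists if~\eqref{eq_recovery} is weakened by any constant factor (Theorem~\ref{thm_qubit}).

Two constructions show that this obstruction has the right size when the error is measured by the infidelity $1-F^2$ (Theorem~\ref{thm_upper}). In the first, a mixture of $\dim A+\dim B$ rotated Petz maps has infidelity $O(\Delta(\rho))$. In the second, a channel of Kraus rank at most $r=\rk\cN$ has infidelity $O(\eps\log\frac r\eps)$ on all states with loss at most a prescribed $\eps\leq\frac12$, whatever the dimensions and spectra. For $\eps\leq1/r$ we obtain the optimal worst-case error at every Kraus rank $k\geq r$, up to absolute constants (Theorem~\ref{thm_tradeoff}).

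\paragraph{History of the problem.} The first universal recovery map was found for the conditional mutual information by Sutter, Fawzi and Renner~\cite{SFR16}. The bound for the explicit mixture of~\cite{JRSWW} was later strengthened to the measured relative entropy~\cite{SBT17} and extended to inclusions of von Neumann algebras~\cite{FHSW22}. These results keep the continuous mixture.

A second line of work studies a single rotated Petz map. Bhattacharya~\cite{Bha23} showed that $\cP_0$ can violate~\eqref{eq_recovery}. Carlen and Vershynina~\cite{CV20} proved recovery bounds for the Petz map with constants that depend on the spectra. The strongest bounds of this type that we know are due to Yang~\cite{Yang26}. He bounds the squared error of each fixed $\cP_t$ by $\Delta(\rho)$ times a coefficient that is linear either in the number of distinct eigenvalues of $\rho$ and $\tau$, or in $1+\norm{\log\sigma}+\norm{\log\tau}$. Our first construction extends a bound of the former kind to $m$ rotations and gains the optimal factor $m$. Our second has no dependence on the spectra.

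Lancien and Winter~\cite{LW17} studied how many Kraus operators are needed to approximate a \emph{given} channel. Here the channel is free and only the inequality is prescribed. We are not aware of an earlier lower bound that separates universal from state-dependent recovery in Kraus rank.

\section{Main results}

For a channel $\cR$ from $B$ to $A$ let
\begin{align}
\err_\cR(\rho):=1-F\bigl(\rho,(\cR\circ\cN)(\rho)\bigr)^2\ .
\end{align}
For $c\in(0,1]$ we call $\cR$ \emph{$c$-universal} if
\begin{align}\label{eq_cuniv}
\Delta(\rho)\geq c\,\err_\cR(\rho)\quad\textnormal{for all states }\rho\ .
\end{align}
In infinite dimensions we require this only for states with $D(\rho\|\sigma)<\infty$. Since $1-F^2\leq-2\log F$, a channel that satisfies~\eqref{eq_recovery} for all $\rho$, with the right-hand side multiplied by $c$, is $c$-universal.

\begin{theorem}\label{thm_qubit}
Let $A=B\otimes C$ with $\dim C=2$, and let $\cN=\tr_C$.
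\begin{enumerate}
\item[(i)] Let $\dim B=d$ and $\eta\in(0,1)$. There is a positive definite state $\sigma$ on $A$ such that, for every $c\in(0,1]$, every $c$-universal channel $\cR$ satisfies
\begin{align}
\rk\cR\geq(1-\eta)\,c\,d\ .
\end{align}
In particular, for $\eta<1/d$, every channel that satisfies~\eqref{eq_recovery} for all $\rho$ has $\rk\cR\geq d$.
\item[(ii)] Let $B$ be separable and infinite-dimensional. There is a faithful state $\sigma$ on $A$ such that no channel of finite Kraus rank is $c$-universal for any $c>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
A mixture of $m$ channels of Kraus rank two has Kraus rank at most $2m$. Hence the integral in the universal map of~\cite{JRSWW} cannot in general be replaced by a mixture of fewer than $d/2$ Petz maps. This remains true if each term is preceded and followed by arbitrary unitaries that depend on $\sigma$.
\end{remark}

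We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$, and $x\asymp y$ if also $y\lesssim x$. Let
\begin{align}
\nu(\sigma,\cN):=|\spec\sigma|+|\spec\tau|\leq\dim A+\dim B\ ,
\end{align}
where eigenvalues are counted without multiplicity.

\begin{theorem}\label{thm_upper}
Let $A$ and $B$ be finite-dimensional, let $\sigma$ and $\tau$ be positive definite, let $\rk\cN\leq r$, and let $m$ be a positive integer.
\begin{enumerate}
\item[(i)] There are $t_1,\dots,t_m\in[1,2]$ such that $\cR=\frac1m\sum_j\cP_{t_j}$ satisfies
\begin{align}\label{eq_upper1}
\err_\cR(\rho)\lesssim\Bigl(1+\frac{\nu(\sigma,\cN)}m\Bigr)\Delta(\rho)\quad\textnormal{for all states }\rho\ .
\end{align}
This channel has $\rk\cR\leq mr$ and $\cR(\tau)=\sigma$.
\item[(ii)] For every $\eps\in(0,\frac12]$ there is a channel $\cR$ with $\rk\cR\leq mr$ such that
\begin{align}\label{eq_upper2}
\err_\cR(\rho)\lesssim\Bigl(1+\frac{\log(r/\eps)}m\Bigr)\Delta(\rho)+\eps\quad\textnormal{for all states }\rho\ .
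\end{align}
\end{enumerate}
\end{theorem}

The channel in (ii) comes from a minimax argument. It depends on $\eps$, and it need not recover $\sigma$ exactly.

To state the trade-off, define
\begin{align}\label{eq_defE}
\cE(\eps,k,r,\nu):=\sup_{\sigma,\,\cN}\ \inf_{\cR:\,\rk\cR\leq k}\ \sup_{\rho:\,\Delta(\rho)\leq\eps}\err_\cR(\rho)\ .
\end{align}
The first supremum is over finite-dimensional pairs with $\sigma,\tau>0$, $\rk\cN\leq r$ and $\nu(\sigma,\cN)\leq\nu$. We allow $\nu=\infty$.

\begin{theorem}\label{thm_tradeoff}
For integers $k\geq r\geq2$, for $4\leq\nu\leq\infty$, and for $0<\eps\leq1/r$,
\begin{align}
\cE(\eps,k,r,\nu)\asymp\eps\Bigl(1+\frac rk\min\Bigl\{\nu,\log\frac1\eps\Bigr\}\Bigr)\ .
\end{align}
The lower bound holds for all $\eps\leq\frac12$, and already for the partial trace over an $r$-dimensional system.
\end{theorem}

\begin{remark}[The cost of universality]
If the infimum and the inner supremum in~\eqref{eq_defE} are exchanged, then by~\eqref{eq_JRSWW} the value is at most $\eps$ already for $k=r$. In the range of Theorem~\ref{thm_tradeoff}, a single recovery map with error $O(\eps)$ needs, in the worst case, an environment that is larger by a factor of order $\min\{\nu,\log\frac1\eps\}$. This factor also suffices.
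\end{remark}

\begin{remark}[The assumption $k\geq r$]
For $k<r$ the error need not tend to zero with $\eps$. Indeed, let $\cN$ be the trace on $\CC^r$ and let $\rho=\sigma=\id/r$. The loss is zero, but the recovered state has rank at most $k$, so its squared fidelity with $\rho$ is at most $k/r$.
\end{remark}

The lower bounds rest on one observation. A map that restores $\sigma$ must produce a certain vector $\varphi$ with the right probability. With $k$ Kraus operators it can draw this probability from only $k$ directions of its input. We choose $\sigma$ so that the recovery inequality allows each direction to supply only about a fraction $1/d$ of it. For the upper bounds we write the error of $\cP_t$ in terms of exponential polynomials in $t$, and then sample these.

\section{Proof of Theorem~\ref{thm_qubit}}\label{sec_lower}

\subsection*{Step 1: A family of reference operators}

We describe the example for general $r$, as it is needed again in Section~\ref{sec_tradeoff}. Fix integers $r\geq2$ and $L\geq1$, and reals $s,\lambda>0$. Put $n:=r-1$ and $d:=nL$. Let $B=\CC^n\otimes\CC^L$, let $C$ have orthonormal basis $\ket0,\dots,\ket n$, and let $\cN=\tr_C$. Let $(q_j)_{j=1}^L$ be the probability vector with $q_j\propto\ee^{-sj}$, and define
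\begin{align}
\gamma:=\frac{\id_n}n\otimes\sum_{j=1}^Lq_j\proj j\ ,\quad
\ket v:=\frac1{\sqrt L}\sum_{j=1}^L\ket j\ ,\quad
\ket\varphi:=\frac1{\sqrt n}\sum_{a=1}^n\ket a\otimes\ket v\otimes\ket a_C\ .
\end{align}
The reference operator and its marginal are
\begin{align}
\sigma&:=\gamma\otimes\proj0+\lambda\proj\varphi+\frac{\lambda^2}{nd}\,\id_B\otimes\bigl(\id_C-\proj0\bigr)\ ,\label{eq_sigma}\\
\tau&=\gamma+\frac\lambda n\,\id_n\otimes\proj v+\frac{\lambda^2}d\,\id_B\ .
\end{align}
The last term in~\eqref{eq_sigma} only serves to make $\sigma$ positive definite. The operator $\sigma$ has at most $L+2$ distinct eigenvalues and $\tau$ has at most $L$, so
\begin{align}\label{eq_nu}
\nu(\sigma,\cN)\leq2L+2\ .
\end{align}

\begin{lemma}\label{lem_example}
Let $\theta:=\frac\lambda d\bigl(1+\frac{\pi^2}s+\lambda\bigr)$ and $b:=n\theta/q_L$. Then $\tau\leq(1+b)\gamma$, and every state $\omega$ on $B$ satisfies
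\begin{align}\label{eq_loss}
\Delta\bigl(\omega\otimes\proj0\bigr)\leq\theta\tr(\omega\gamma^{-1})\ .
\end{align}
\end{lemma}

\begin{proof}
We have $\sum_jq_j^{-1}\leq q_L^{-1}(1-\ee^{-s})^{-1}\leq q_L^{-1}(1+1/s)$. Hence
\begin{align}
\norm{\gamma^{-\frac12}(\tau-\gamma)\gamma^{-\frac12}}\leq\frac\lambda L\sum_j\frac1{q_j}+\frac{\lambda^2n}{d\,q_L}\leq\frac{n\lambda}{d\,q_L}\Bigl(1+\frac1s+\lambda\Bigr)\leq b\ ,
\end{align}
which is the first claim.

The subspace $B\otimes\ket0$ is invariant under $\sigma$, which acts on it as $\gamma$. Therefore $\Delta(\omega\otimes\proj0)=\tr\omega(\log\tau-\log\gamma)$. By operator concavity, $\log\tau-\log\gamma$ is at most the derivative of the logarithm at $\gamma$ in the direction $\tau-\gamma$. In an eigenbasis of $\gamma$, this derivative multiplies the entry between eigenvalues $x$ and $y$ by $(\log x-\log y)/(x-y)$, read as $1/x$ if $x=y$. It follows that
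\begin{align}\label{eq_Gamma}
\gamma^{\frac12}(\log\tau-\log\gamma)\gamma^{\frac12}\leq\frac\lambda d\bigl(\id_n\otimes\Gamma+\lambda\,\id_B\bigr)\ ,\qquad
\Gamma_{jj'}:=\frac{s(j-j')/2}{\sinh\bigl(s(j-j')/2\bigr)}\ ,
\end{align}
with $\Gamma_{jj}=1$. The function $x/\sinh x$ is positive and decreasing on $(0,\infty)$, so every row sum of the symmetric matrix $\Gamma$ is at most
\begin{align}
1+\frac4s\int_0^\infty\di x\,\frac x{\sinh x}=1+\frac{\pi^2}s\ .
\end{align}
This bounds $\norm\Gamma$. Thus $\log\tau-\log\gamma\leq\theta\gamma^{-1}$, which gives~\eqref{eq_loss}.
\end{proof}

\begin{lemma}\label{lem_rank}
Let $\cR$ be a channel from $B$ to $B\otimes C$ with $\rk\cR\leq k$, and let $M:=\cR^\dagger(\proj\varphi)$. Then every state $\omega$ on $B$ satisfies
\begin{align}\label{eq_errM}
\err_\cR\bigl(\omega\otimes\proj0\bigr)\geq\tr(\omega M)\ .
\end{align}
Moreover, if $M\leq x\gamma^{-1}+y\,\id_B$ with $x,y\geq0$, then
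\begin{align}\label{eq_flux}
\bra\varphi\cR(\tau)\ket\varphi\leq(1+b)\bigl(x\min\{k,d\}+y\bigr)\ .
\end{align}
\end{lemma}

\begin{proof}
Consider the measurement $\{\proj\varphi,\id-\proj\varphi\}$. Its first outcome has probability zero in $\omega\otimes\proj0$ and probability $\tr(\omega M)$ in $\cR(\omega)$. Fidelity does not decrease under measurements, which gives~\eqref{eq_errM}.

If $R_1,\dots,R_k$ are Kraus operators of $\cR$, then $M=\sum_iR_i^\dagger\proj\varphi R_i$. So the support projector $\Pi$ of $\gamma^{\frac12}M\gamma^{\frac12}$ has rank at most $\min\{k,d\}$, and
\begin{align}\label{eq_Pi}
\tr(M\gamma)=\tr\bigl(\Pi\gamma^{\frac12}M\gamma^{\frac12}\bigr)\leq x\tr\Pi+y\tr(\Pi\gamma)\leq x\min\{k,d\}+y\ .
\end{align}
Finally, $\bra\varphi\cR(\tau)\ket\varphi=\tr(M\tau)\leq(1+b)\tr(M\gamma)$.
\end{proof}

\subsection*{Step 2: Finite dimensions}

Take $r=2$ and $L=d$. Let $\cR$ be $c$-universal with Kraus rank $k$. By~\eqref{eq_cuniv}, \eqref{eq_loss} and~\eqref{eq_errM}, we have $c\tr(\omega M)\leq\theta\tr(\omega\gamma^{-1})$ for every state $\omega$. This means $M\leq(\theta/c)\gamma^{-1}$.

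The state $\sigma/\tr\sigma$ has zero loss, so $\cR(\tau)=\sigma$. Now~\eqref{eq_flux} gives
\begin{align}
\lambda\leq\bra\varphi\sigma\ket\varphi\leq\frac{(1+b)\theta k}c\ ,\qquad\textnormal{i.e.,}\qquad k\geq\frac{c\,d}{(1+b)(1+\pi^2/s+\lambda)}\ .
\end{align}
For fixed $s$ we have $b\to0$ as $\lambda\to0$. Choosing first $s$ large and then $\lambda$ small makes the denominator at most $1/(1-\eta)$. These choices do not depend on $c$ or $\cR$. Normalizing $\sigma$ proves~(i).

\begin{remark}[Small eigenvalues]
These reference states have eigenvalues that are exponentially small in $d$. This cannot be avoided in a statement that covers all $c$. Indeed, it follows from~\cite[Theorem~IV.5]{Yang26} that $\cP_0$ is $c$-universal with $1/c\lesssim1+\norm{\log\sigma}+\norm{\log\tau}$.

For $c=1$, however, the bound $\rk\cR\geq d$ holds for every $s>0$ once $\lambda$ is small enough. The marginal on $B$ can therefore be arbitrarily close to maximally mixed. To see this, note that $x/\sinh x=\int\di t\,\beta_0(t)\ee^{\ci tx}$. So $\Gamma$ is the Gram matrix of linearly independent functions, and its least eigenvalue $g$ is positive. Also $\tr\Gamma=d$, and $M\leq\log\tau-\log\gamma$ when $c=1$. If $k<d$, using~\eqref{eq_Gamma} in~\eqref{eq_Pi} gives $1\leq(1+b)(1-g/d+\lambda)$. This fails for small $\lambda$.
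\end{remark}

\subsection*{Step 3: Infinite dimensions}

For $d\geq1$ let $\sigma_d$ be the state on $B_d\otimes C$ from Step~2, with $\dim B_d=d$ and $\eta=\frac12$. Let $\varphi_d$ be the corresponding vector. Put $B=\bigoplus_dB_d$ and $\sigma=\bigoplus_d2^{-d}\sigma_d$. A state supported on $B_d\otimes C$ has finite relative entropy with respect to $\sigma$, and its loss is the same for $\sigma$ as for $\sigma_d$.

Suppose that $\cR$ is $c$-universal and has $k<\infty$ Kraus operators. Let $M$ be the compression of $\cR^\dagger(\proj{\varphi_d})$ to $B_d$, which has rank at most $k$. Lemma~\ref{lem_rank} and Step~2 use only input states supported on $B_d\otimes C$, so they apply without change to this $M$. They give $k\geq cd/2$ for every $d$, a contradiction. This proves~(ii).\qed

\section{Proof of Theorem~\ref{thm_upper}}\label{sec_upper}

Both $\Delta$ and $\err_\cR$ are continuous in $\rho$. It therefore suffices to treat $\rho>0$, in which case $\rho':=\cN(\rho)>0$. We write $\langle X,Y\rangle:=\tr X^\dagger Y$, with norm $\norm\cdot_2$.

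\subsection*{Step 1: Three purifications}

Let $N_1,\dots,N_r$ be Kraus operators of $\cN$ and let $E=\CC^r$. The operator
\begin{align}
W_t:=\sum_a\sigma^{\frac{1+\ci t}2}N_a^\dagger\tau^{-\frac{1+\ci t}2}\otimes\ket a_E
\end{align}
is an isometry from $B$ to $A\otimes E$ that dilates $\cP_t$. Define three further operators from $B$ to $A\otimes E$:
\begin{align}
X_t&:=\sum_a\rho^{\frac{1+\ci t}2}N_a^\dagger(\rho')^{-\frac{\ci t}2}\otimes\ket a\ ,\\
Y_t&:=W_t(\rho')^{\frac12}\ ,\\
Z_t&:=\sum_a\rho^{\frac12}\sigma^{\frac{\ci t}2}N_a^\dagger\tau^{-\frac{\ci t}2}\otimes\ket a\ .
\end{align}
Since $\sum_aN_a^\dagger N_a=\id$, we have $\tr_EX_tX_t^\dagger=\tr_EZ_tZ_t^\dagger=\rho$. Also $\tr_EY_tY_t^\dagger=\cP_t(\rho')$. We regard these operators as purifications. By Uhlmann's theorem~\cite{Uhl76}, for any environment $E'$ and any operators $X,Y$ from $B$ to $A\otimes E'$ with $\norm X_2=\norm Y_2=1$,
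\begin{align}\label{eq_Uhlmann}
1-F\bigl(\tr_{E'}XX^\dagger,\tr_{E'}YY^\dagger\bigr)^2\leq1-|\langle X,Y\rangle|^2\leq\norm{X-Y}_2^2\ .
\end{align}

The next lemma is not new. It follows from Yang's Poisson representation of the loss~\cite[Theorem~II.1]{Yang26}, which is a linear counterpart of the interpolation argument in~\cite{JRSWW}. We include the short proof.

\begin{lemma}\label{lem_Poisson}
For every state $\rho>0$,
\begin{align}
\int_\R\di t\,\beta_0(t)\bigl(\norm{X_t-Y_t}_2^2+\norm{X_t-Z_t}_2^2\bigr)\leq\Delta(\rho)\ .
\end{align}
\end{lemma}

\begin{proof}
The function
\begin{align}
u(z):=2-2\re\sum_a\tr\bigl(\rho^{1-\frac z2}\sigma^{\frac z2}N_a^\dagger\tau^{-\frac z2}(\rho')^{\frac z2}N_a\bigr)
\end{align}
is harmonic on $\CC$ and bounded on the strip $0\leq\re z\leq1$. Direct calculation gives $u(\ci t)=\norm{X_t-Z_t}_2^2$ and $u(1+\ci t)=\norm{X_t-Y_t}_2^2$, as well as $u(x)=x\Delta(\rho)+O(x^2)$ for real $x\to0$. For $0<x<1$ the Poisson formula for the strip reads
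\begin{align}
u(x)=\frac{\sin(\pi x)}2\int_\R\di t\,\Bigl(\frac{u(\ci t)}{\cosh(\pi t)-\cos(\pi x)}+\frac{u(1+\ci t)}{\cosh(\pi t)+\cos(\pi x)}\Bigr)\ .
\end{align}
For $x<\frac12$, replacing the first denominator by the second does not increase the right-hand side. Divide by $x$, let $x\searrow0$, and apply Fatou's lemma.
\end{proof}

\subsection*{Step 2: Finite mixtures of rotated Petz maps}

An \emph{exponential polynomial} is a finite sum $p(t)=\sum_\alpha c_\alpha\ee^{\ci\alpha t}$ with real \emph{frequencies} $\alpha$. The following sampling lemma is proved in Appendix~\ref{app_sampling}. It assumes no separation between frequencies, and one set of points serves all translates.

\begin{lemma}\label{lem_sampling}
For every non-empty finite set $\Omega\subset\R$ and every positive integer $m$ there are $t_1,\dots,t_m\in[1,2]$ such that
\begin{align}
\frac1m\sum_{j=1}^m|p(t_j)|^2\lesssim\Bigl(1+\frac{|\Omega|}m\Bigr)\int_\R\di t\,\beta_0(t)|p(t)|^2
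\end{align}
for all $x,y\in\R$ and all exponential polynomials $p$ with frequencies in $(\Omega+x)\cup(\Omega+y)$.
\end{lemma}

We apply the lemma to $\Omega:=\spec(\frac12\log\sigma)\cup\spec(-\frac12\log\tau)$. This set has at most $\nu(\sigma,\cN)$ elements and does not depend on $\rho$.

The operator $(\sigma^{-\frac{\ci t}2}\otimes\id_E)(Y_t-Z_t)\tau^{\frac{\ci t}2}$ has the same norm as $Y_t-Z_t$, and its $a$-th component is
\begin{align}\label{eq_entries}
\sigma^{\frac12}N_a^\dagger\tau^{-\frac12}\,\bigl(\tau^{-\frac{\ci t}2}(\rho')^{\frac12}\tau^{\frac{\ci t}2}\bigr)-\bigl(\sigma^{-\frac{\ci t}2}\rho^{\frac12}\sigma^{\frac{\ci t}2}\bigr)N_a^\dagger\ .
\end{align}
Take the matrix entry of~\eqref{eq_entries} between an eigenvector of $\sigma$ with eigenvalue $x$ and an eigenvector of $\tau$ with eigenvalue $y$. The first term has frequencies in $\Omega+\frac12\log y$, and the second has frequencies in $\Omega-\frac12\log x$. So Lemma~\ref{lem_sampling} applies to every entry. Summing over the entries gives
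\begin{align}\label{eq_sampled}
\frac1m\sum_j\norm{Y_{t_j}-Z_{t_j}}_2^2\lesssim\Bigl(1+\frac{\nu(\sigma,\cN)}m\Bigr)\int_\R\di t\,\beta_0(t)\norm{Y_t-Z_t}_2^2\ .
\end{align}
By Lemma~\ref{lem_Poisson} and the triangle inequality, the integral is at most $2\Delta(\rho)$.

The operators $m^{-\frac12}\sum_jZ_{t_j}\otimes\ket j$ and $m^{-\frac12}\sum_jY_{t_j}\otimes\ket j$ purify $\rho$ and $\frac1m\sum_j\cP_{t_j}(\rho')$, respectively. By~\eqref{eq_Uhlmann}, the left-hand side of~\eqref{eq_sampled} is at least $\err_\cR(\rho)$. This proves~(i).

\subsection*{Step 3: A bound that does not depend on the spectra}

The frequencies of $W_t$ can be arbitrarily large. Those of $X_t$ are, up to a small error, bounded in terms of $r$ alone. We therefore sample $X_t$ instead of $W_t$, and find the recovery map by duality. A minimax argument was also used to obtain universality in~\cite{SFR16}.

Fix $\ell:=\lceil\log(2r/\eps^2)\rceil\lesssim\log(r/\eps)$, and in this step let $t_j:=j/m$.

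\begin{lemma}\label{lem_band}
For every state $\rho>0$ there is an operator-valued exponential polynomial $\widetilde X_t$ with frequencies in $[-\frac\ell2,\frac\ell2]$ such that $\norm{\widetilde X_t}_2\leq1$ and $\norm{X_t-\widetilde X_t}_2\leq\eps$ for all $t$.
\end{lemma}

\begin{proof}
Let $\rho=\sum_ix_i\proj{e_i}$ and $\rho'=\sum_jy_j\proj{f_j}$ be spectral decompositions. In these bases the entries of $X_t$ are $\sqrt{x_i}\,(x_i/y_j)^{\frac{\ci t}2}\bra{e_i}N_a^\dagger\ket{f_j}$. Their squared moduli $w_{aij}$ sum to one, and
\begin{align}
\sum_{a,i,j}w_{aij}\Bigl(\frac{y_j}{x_i}+\frac{x_i}{y_j}\Bigr)=\sum_a\norm{N_a^\dagger(\rho')^{\frac12}}_2^2+\sum_a\norm{\rho^{\frac12}K_a}_2^2\ ,
\end{align}
where $K_a:=\rho^{\frac12}N_a^\dagger(\rho')^{-\frac12}$. Since $\sum_aK_a^\dagger K_a=\id$, each $K_a$ is a contraction, as is each $N_a$. The right-hand side is therefore at most $2r$. Hence the entries with $|\log(x_i/y_j)|>\ell$ have total weight at most $2r\ee^{-\ell}\leq\eps^2$. Setting them to zero defines $\widetilde X_t$.
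\end{proof}

We also need a local sampling inequality for band-limited functions. It is proved by a standard windowing argument in Appendix~\ref{app_band}.

\begin{lemma}\label{lem_kernel}
For positive integers $\ell$ and $m$ there is a function $\kappa\geq0$ with $\int\kappa\lesssim1$ and $\kappa\lesssim(1+\ell/m)\beta_0$ such that every exponential polynomial $p$ with frequencies in $[-\ell,\ell]$ satisfies
\begin{align}
\frac1m\sum_{j=1}^m|p(j/m)|\lesssim\int_\R\di t\,\kappa(t)|p(t)|+\ee^{-\ell}\sup_{t\in\R}|p(t)|\ .
\end{align}
\end{lemma}

Write $X_t^\rho$ to display the dependence on $\rho$. Let $E':=E\otimes\CC^m$ and
\begin{align}
\bar X^\rho:=\frac1{\sqrt m}\sum_jX_{t_j}^\rho\otimes\ket j\ ,
\end{align}
which purifies $\rho$. We look for one isometry from $B$ to $A\otimes E'$ that maps $(\rho')^{\frac12}$ close to $\bar X^\rho$ for every $\rho$. We first find a contraction that does so on average.

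\begin{lemma}\label{lem_ensemble}
Let $\rho_1,\dots,\rho_n>0$ be states, let $(\mu_i)$ be a probability vector, and let $\bar\Delta:=\sum_i\mu_i\Delta(\rho_i)$. There is a contraction $W:B\to A\otimes E'$ with
\begin{align}\label{eq_ensemble}
\sum_i\mu_i\Bigl(2-2\re\bigl\langle\bar X^{\rho_i},W(\rho_i')^{\frac12}\bigr\rangle\Bigr)\lesssim\Bigl(1+\frac\ell m\Bigr)\bar\Delta+\eps\ .
\end{align}
\end{lemma}

\begin{proof}
Form the following row operators with domain $B^{\oplus n}$:
\begin{align}
Q:=\bigl(\sqrt{\mu_i}\,(\rho_i')^{\frac12}\bigr)_i\ ,\qquad S_t:=\bigl(\sqrt{\mu_i}\,X_t^{\rho_i}\bigr)_i\ ,\qquad\bar S:=\bigl(\sqrt{\mu_i}\,\bar X^{\rho_i}\bigr)_i\ .
\end{align}
Then $G:=Q^\dagger Q$ and $\bar G:=\bar S^\dagger\bar S=\frac1m\sum_jS_{t_j}^\dagger S_{t_j}$ are states on $B^{\oplus n}$. By the polar decompositions of $Q$ and $\bar S$,
\begin{align}
\max_{\norm W\leq1}\re\langle\bar S,WQ\rangle=\norm{Q\bar S^\dagger}_1=F(G,\bar G)\ .
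\end{align}
So the minimum of the left-hand side of~\eqref{eq_ensemble} over contractions is $2-2F(G,\bar G)$.

We bound this by an expression that is linear in $\bar G$. By a theorem of Fuchs and Caves~\cite{FC95}, there is a POVM $\{M_x\}$ whose outcome probabilities $a_x=\tr GM_x$ and $b_x=\tr\bar GM_x$ satisfy $\sum_x\sqrt{a_xb_x}=F(G,\bar G)$. Put $h_x:=(b_x-a_x)/(a_x+b_x)$, with $0/0:=0$, and $H:=\sum_xh_xM_x$. Then $\norm H\leq1$ and
\begin{align}\label{eq_T}
T:=\tr\bigl((\bar G-G)H\bigr)=\sum_x(a_x+b_x)h_x^2\geq\sum_x\bigl(\sqrt{b_x}-\sqrt{a_x}\bigr)^2=2-2F(G,\bar G)\ .
\end{align}
Moreover, the operator Jensen inequality $H^2\leq\sum_xh_x^2M_x$ gives
\begin{align}
\norm{QH}_2^2=\tr(GH^2)\leq\sum_xa_xh_x^2\leq T\ .
\end{align}

Let $f(t):=\tr\bigl((S_t^\dagger S_t-G)H\bigr)$, so that $T=\frac1m\sum_jf(t_j)$. Write $S_t=W_tQ+D_t$. Lemma~\ref{lem_Poisson} gives $\int\di t\,\beta_0(t)\norm{D_t}_2^2\leq\bar\Delta$. Because $W_t$ is an isometry,
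\begin{align}\label{eq_f}
|f(t)|=\bigl|2\re\langle D_t,W_tQH\rangle+\tr(D_t^\dagger D_tH)\bigr|\leq2\sqrt T\,\norm{D_t}_2+\norm{D_t}_2^2\ .
\end{align}

Define $\tilde f$ like $f$, but with each $X_t^{\rho_i}$ replaced by its approximation from Lemma~\ref{lem_band}. Then $\tilde f$ is an exponential polynomial with frequencies in $[-\ell,\ell]$. It satisfies $|\tilde f|\leq2$ and $|f-\tilde f|\leq2\eps$ on $\R$. We apply Lemma~\ref{lem_kernel} to $\tilde f$ and use $\ee^{-\ell}\leq\eps$, \eqref{eq_f} and the Cauchy--Schwarz inequality. This yields
\begin{align}
T\lesssim\int_\R\di t\,\kappa(t)|f(t)|+\eps\lesssim\sqrt{TJ}+J+\eps\ ,
\end{align}
where
\begin{align}
J:=\int_\R\di t\,\kappa(t)\norm{D_t}_2^2\lesssim\Bigl(1+\frac\ell m\Bigr)\bar\Delta\ .
\end{align}
Hence $T\lesssim J+\eps$. Together with~\eqref{eq_T} this proves the lemma.
\end{proof}

Let $C_0$ be the constant implicit in~\eqref{eq_ensemble}. For a state $\rho>0$ and a contraction $W$, put $a_\rho(W):=2-2\re\langle\bar X^\rho,W(\rho')^{\frac12}\rangle$ and consider the constraint
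\begin{align}\label{eq_constraint}
a_\rho(W)\leq C_0\Bigl(\Bigl(1+\frac\ell m\Bigr)\Delta(\rho)+\eps\Bigr)\ .
\end{align}
It is affine in $W$, and the contractions form a compact convex set. By Lemma~\ref{lem_ensemble}, every finite convex combination of these constraints is satisfied by some contraction. By the minimax theorem, any finitely many of them can then be satisfied simultaneously. By compactness, a single contraction $W$ satisfies~\eqref{eq_constraint} for all $\rho>0$.

It remains to replace $W$ by an isometry. Since $W_0$ is an isometry, $\dim(A\otimes E')\geq\dim B$. So we can write $W=V|W|$ with $V$ an isometry. With $\xi:=(\rho')^{\frac12}$ we have
\begin{align}
\norm{\bar X^\rho-W\xi}_2^2&=a_\rho(W)-\bigl(1-\norm{W\xi}_2^2\bigr)\ ,\\
\norm{V\xi-W\xi}_2^2&=\norm{(\id-|W|)\xi}_2^2\leq1-\norm{W\xi}_2^2\ ,
\end{align}
where the last step uses $(1-x)^2\leq1-x^2$ on $[0,1]$. Therefore $\norm{\bar X^\rho-V\xi}_2^2\leq2a_\rho(W)$. The channel $\cR:=\tr_{E'}V(\cdot)V^\dagger$ has Kraus rank at most $mr$, and~\eqref{eq_Uhlmann} gives $\err_\cR(\rho)\leq2a_\rho(W)$. This proves~(ii).\qed

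\begin{remark}[Stabilization]\label{rmk_stable}
The channels in Theorem~\ref{thm_upper} can be chosen so that $\cR\otimes\cI_R$ satisfies the same bounds for the pair $(\sigma\otimes\id_R,\cN\otimes\cI_R)$, simultaneously for all finite-dimensional systems $R$. For this pair $r$ and $\Omega$ are unchanged, and $W_t$ becomes $W_t\otimes\id_R$. Step~2 therefore applies with the same points $t_j$.

In Step~3, move the factor $R$ from the range of $(\rho')^{\frac12}$, $X_t^\rho$ and $\widetilde X_t^\rho$ to the domain by transposition. This preserves inner products and frequencies, and it turns multiplication by $W\otimes\id_R$ into multiplication by $W$. The proof of Lemma~\ref{lem_ensemble} does not depend on the domains of the blocks, so it holds for ensembles whose members have different systems $R$. The minimax argument then runs over all pairs $(R,\rho_{AR})$.
\end{remark}

\section{Proof of Theorem~\ref{thm_tradeoff}}\label{sec_tradeoff}

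For the upper bound take $m=\lfloor k/r\rfloor\geq k/(2r)$ and use the better of~\eqref{eq_upper1} and~\eqref{eq_upper2}. The assumption $\eps\leq1/r$ gives $\log(r/\eps)\leq2\log(1/\eps)$.

For the lower bound let $\eps\leq\frac12$. We use the operator~\eqref{eq_sigma} with
\begin{align}
s=1\ ,\qquad L=\min\Bigl\{\Bigl\lfloor\frac\nu2\Bigr\rfloor-1,\ 1+\Bigl\lfloor\log\frac1\eps\Bigr\rfloor\Bigr\}\ ,\qquad\lambda=\frac{\eps d}{48k'}\ ,
\end{align}
where $n=r-1$, $d=nL$ and $k':=\min\{k,d\}\geq n$. By~\eqref{eq_nu} this pair is admissible in~\eqref{eq_defE}. We have $\lambda\leq\eps L\leq1$, $q_1\geq\frac12$ and $q_L=q_1\ee^{1-L}\geq\eps/2$. The constants of Lemma~\ref{lem_example} therefore satisfy
\begin{align}
\theta\leq\frac{12\lambda}d=\frac\eps{4k'}\leq\frac\eps{4n}\qquad\textnormal{and}\qquad b\leq\frac12\ .
\end{align}

Let $\cR$ be any channel with $\rk\cR\leq k$, and let $\delta$ be the supremum of $\err_\cR(\rho)$ over states with $\Delta(\rho)\leq\eps$. Let $\omega_0$ be a pure state in the top eigenspace of $\gamma$. Then $\theta\tr(\omega_0\gamma^{-1})=\theta n/q_1\leq\eps/2$. Given any state $\omega$ on $B$, put
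\begin{align}
p:=\frac\eps{\eps+2\theta\tr(\omega\gamma^{-1})}\ .
\end{align}
By~\eqref{eq_loss}, the state $(p\omega+(1-p)\omega_0)\otimes\proj0$ has loss at most $\eps$. Hence $p\tr(\omega M)\leq\delta$ by~\eqref{eq_errM}. As $\omega$ was arbitrary, $M\leq(2\delta\theta/\eps)\gamma^{-1}+\delta\,\id_B$, and~\eqref{eq_flux} gives
\begin{align}\label{eq_smallflux}
\bra\varphi\cR(\tau)\ket\varphi\leq\frac32\Bigl(\frac{2\delta\theta k'}\eps+\delta\Bigr)\leq\frac94\,\delta\ .
\end{align}

On the other hand, $\sigma/\tr\sigma$ has zero loss, so it is recovered with error at most $\delta$. Let $\sin^2\alpha$ and $\sin^2\alpha'$, with $\alpha,\alpha'\in[0,\frac\pi2]$, be the probabilities of $\varphi$ in $\sigma/\tr\sigma$ and in $\cR(\tau)/\tr\sigma$. The fidelity of these two states is at most $\cos(\alpha-\alpha')$. Thus
\begin{align}
\sin\alpha\leq\sin\alpha'+|\sin(\alpha-\alpha')|\leq\sin\alpha'+\sqrt\delta\ .
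\end{align}
We multiply by $\sqrt{\tr\sigma}$ and use~\eqref{eq_smallflux} and $\tr\sigma=\tr\tau\leq\frac32$. This gives $\sqrt\lambda\leq\bigl(\frac32+\sqrt{3/2}\bigr)\sqrt\delta\leq\sqrt{8\delta}$. Therefore
\begin{align}
\delta\geq\frac\lambda8=\frac\eps{384}\max\Bigl\{1,\frac{(r-1)L}k\Bigr\}\ .
\end{align}
Since $r-1\geq r/2$ and $L\geq\frac15\min\{\nu,\log\frac1\eps\}$, the lower bound follows.\qed

\section{Consequences for strong subadditivity}

The universal refinement of strong subadditivity in~\cite{SFR16,JRSWW} concerns only states $\rho_{RBC}$ whose marginal on $B\otimes C$ is a fixed state $\sigma$. For them the conditional mutual information is
\begin{align}\label{eq_CMI}
I(R:C|B)_\rho=D(\rho_{RBC}\|\id_R\otimes\sigma)-D(\rho_{RB}\|\id_R\otimes\tau)\ ,
\end{align}
where $\tau=\tr_C\sigma$. Fixing the marginal does not remove the obstruction, even when $R$ is a single classical bit.

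\begin{corollary}[Lower bound]
Let $\sigma$ be the state of Theorem~\ref{thm_qubit}(i) and let $c\in(0,1]$. Suppose that a channel $\cR$ from $B$ to $B\otimes C$ satisfies
\begin{align}\label{eq_SSA}
I(R:C|B)_\rho\geq c\Bigl(1-F\bigl(\rho_{RBC},(\cI_R\otimes\cR)(\rho_{RB})\bigr)^2\Bigr)
\end{align}
for all extensions $\rho_{RBC}$ of $\sigma$ by a classical bit $R$. Then $\rk\cR\geq(1-\eta)cd$.
\end{corollary}

\begin{proof}
Let $\omega$ be any state on $B\otimes C$. For small $p>0$, the operator $\omega_p:=(\sigma-p\omega)/(1-p)$ is a state. Consider the extension $\rho=p\proj0\otimes\omega+(1-p)\proj1\otimes\omega_p$. Since $\Delta(\omega_p)\leq D(\omega_p\|\sigma)=O(p^2)$,
\begin{align}
I(R:C|B)_\rho=p\Delta(\omega)+(1-p)\Delta(\omega_p)=p\Delta(\omega)+O(p^2)\ .
\end{align}
Let $F_0:=F(\omega,\cR(\tr_C\omega))$. The fidelity in~\eqref{eq_SSA} is the weighted sum of the fidelities of the two blocks, so it is at most $1-p(1-F_0)$. Dividing~\eqref{eq_SSA} by $p$ and letting $p\to0$ gives $\Delta(\omega)\geq2c(1-F_0)\geq c(1-F_0^2)$. Hence $\cR$ is $c$-universal, and Theorem~\ref{thm_qubit} applies.
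\end{proof}

\begin{corollary}[Upper bound]
There is an absolute constant $c>0$ with the following property. For $\dim B=d$, $\dim C=2$ and any positive definite state $\sigma$ on $B\otimes C$, some channel of Kraus rank at most $2d$ satisfies~\eqref{eq_SSA} for all finite-dimensional extensions of $\sigma$.
\end{corollary}

\begin{proof}
Here $\nu(\sigma,\tr_C)\leq3d$. Combine Theorem~\ref{thm_upper}(i) for $m=d$ with Remark~\ref{rmk_stable} and~\eqref{eq_CMI}.
\end{proof}

\section{Conclusion}

The universal recovery map of~\cite{JRSWW} cannot be replaced by one whose Kraus rank is bounded in terms of that of the noise, even at the expense of a constant factor in the remainder term. For one lost qubit, Kraus rank of order $d$ is necessary in the worst case, and always sufficient, to bound the infidelity by a large enough absolute constant times the loss. At a prescribed loss $\eps\leq1/r$, the worst-case overhead in the size of the environment is of order $\log(1/\eps)$.

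Three questions remain open. First, for the inequality~\eqref{eq_recovery} with its exact constant, the worst-case Kraus rank for one lost qubit lies between $d$ and the trivial bound $2d^2$. Our constructions do not narrow this range, because they bound $1-F^2$ and lose a constant. Second, for $\eps>1/r$ our two bounds differ by $\log(r/\eps)$ in place of $\log(1/\eps)$. Third, we do not know whether the channel in Theorem~\ref{thm_upper}(ii) can be made to recover $\sigma$ exactly, or be chosen independently of $\eps$.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem_sampling}}\label{app_sampling}

We select the points with the upper-barrier method of Batson, Spielman and Srivastava~\cite{BSS12}. We use a form in which the trace replaces the dimension; see~\cite{CNW16} for results of this type.

\begin{lemma}\label{lem_barrier}
Let $t\mapsto v_t$ be a continuous map from $[1,2]$ to a separable Hilbert space. Suppose that $\Sigma:=\int_1^2\di t\,\proj{v_t}$ satisfies $0<\tr\Sigma\leq a$ and $\norm\Sigma\leq b$. Then for every $m$ there are $t_1,\dots,t_m\in[1,2]$ with $\norm{\sum_j\proj{v_{t_j}}}\leq2a+2bm$.
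\end{lemma}

\begin{proof}
For a bounded operator $P\geq0$ and $u>\norm P$, let $\Phi(u,P):=\tr\bigl(\Sigma(u-P)^{-1}\bigr)$. Initially $\Phi(2a,0)\leq\frac12$. Suppose that $\Phi(u,P)\leq\frac12$, and put $u':=u+2b$ and $G:=(u'-P)^{-1}$. Then
\begin{align}
\delta:=\Phi(u,P)-\Phi(u',P)\geq2b\tr(\Sigma G^2)>0\ .
\end{align}
Since $\tr(\Sigma G\Sigma G)\leq b\tr(\Sigma G^2)$, we obtain
\begin{align}
\int_1^2\di t\,\Bigl(\bra{v_t}G\ket{v_t}+\frac{\bra{v_t}G\Sigma G\ket{v_t}}\delta\Bigr)\leq\Phi(u',P)+\frac12<1\ .
\end{align}
Choose $v=v_t$ for which the integrand is less than one. Then $\bra vG\ket v<1$, so $\norm{P+\proj v}<u'$. The Sherman--Morrison formula gives
\begin{align}
\Phi\bigl(u',P+\proj v\bigr)=\Phi(u',P)+\frac{\bra vG\Sigma G\ket v}{1-\bra vG\ket v}\leq\Phi(u',P)+\delta\leq\frac12\ .
\end{align}
Repeating this step $m$ times proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_sampling}]
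For a non-empty finite set $\Lambda\subset\R$ define
\begin{align}
\vartheta_\Lambda(\xi):=\sum_{\alpha\in\Lambda}\frac4{4+(\xi-\alpha)^2}\qquad\textnormal{and}\qquad w_\Lambda:=\min\{1,\vartheta_\Lambda\}\ .
\end{align}
Consider the vectors $v_t(\xi):=w_\Omega(\xi)\ee^{-\ci\xi t}$ in $L^2(\R)$. They satisfy $\norm{v_t}^2\leq\int\vartheta_\Omega=2\pi|\Omega|$. By Plancherel's theorem, $\int_1^2\di t\,|\langle v_t,h\rangle|^2\leq2\pi\norm h^2$ for every $h\in L^2(\R)$. Lemma~\ref{lem_barrier} therefore provides points $t_j$, depending only on $\Omega$ and $m$, with
\begin{align}\label{eq_Bessel}
\frac1m\sum_j|\langle v_{t_j},h\rangle|^2\leq4\pi\Bigl(1+\frac{|\Omega|}m\Bigr)\norm h^2\quad\textnormal{for all }h\in L^2(\R)\ .
\end{align}

Now let $p(t)=\sum_{\alpha\in\Lambda}c_\alpha\ee^{\ci\alpha t}$ with $\Lambda=(\Omega+x)\cup(\Omega+y)$. We will express $p$ on $[1,2]$ through inner products with $v_t$. Put $f(t):=p(t)\ee^{-2t}$ for $t\geq0$ and $f(t):=0$ for $t<0$. Since $\beta_0(t)\geq\frac\pi4\ee^{-4|t|}$, we have $\norm f^2\lesssim\int\beta_0|p|^2$. The Fourier transform of $f$ is
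\begin{align}
\hat f(\xi):=\int_\R\di t\,f(t)\ee^{-\ci\xi t}=\sum_{\alpha\in\Lambda}\frac{c_\alpha}{2+\ci(\xi-\alpha)}\ .
\end{align}
We multiply it by the Blaschke product
\begin{align}
\Theta(\xi):=\prod_{\alpha\in\Lambda}\frac{2+\ci(\xi-\alpha)}{2-\ci(\xi-\alpha)}\ ,
\end{align}
which satisfies $|\Theta|=1$ and $|\Theta'|=\vartheta_\Lambda$ on $\R$. By partial fractions, $\Theta\hat f$ is a linear combination of the functions $(2-\ci(\xi-\alpha))^{-1}$. So it is the Fourier transform of a function $g$ supported on $t\leq0$.

Fix once and for all a smooth function $\chi$, compactly supported in $(0,3)$, with $\chi(t)=\ee^{2t}$ on $[1,2]$. Then $\chi f=p$ on $[1,2]$. Also $\chi g=0$, which means $\hat\chi*(\Theta\hat f)=0$. Consequently
\begin{align}\label{eq_commutator}
\widehat{\chi f}(\xi)=\frac1{2\pi}\int_\R\di u\,\hat\chi(u)\Bigl(1-\frac{\Theta(\xi-u)}{\Theta(\xi)}\Bigr)\hat f(\xi-u)\ .
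\end{align}
Comparing term by term gives $\vartheta_\Lambda(\xi-u)\leq2(1+u^2)\vartheta_\Lambda(\xi)$. Hence
\begin{align}
|\Theta(\xi)-\Theta(\xi-u)|\leq\min\bigl\{2,\,2|u|(1+u^2)\vartheta_\Lambda(\xi)\bigr\}\leq2(1+|u|)^3w_\Lambda(\xi)\ .
\end{align}
The function $(1+|u|)^3|\hat\chi(u)|$ is integrable. So~\eqref{eq_commutator} and Young's inequality show that $\norm{\widehat{\chi f}/w_\Lambda}\lesssim\norm f$.

Since $w_\Lambda(\xi)\leq w_\Omega(\xi-x)+w_\Omega(\xi-y)$, we can write
\begin{align}
\widehat{\chi f}(\xi)=\bigl(w_\Omega(\xi-x)+w_\Omega(\xi-y)\bigr)h(\xi)\qquad\textnormal{with}\qquad\norm h^2\lesssim\int_\R\di t\,\beta_0(t)|p(t)|^2\ .
\end{align}
For $t\in[1,2]$, Fourier inversion gives
\begin{align}
2\pi\,p(t)=\ee^{\ci xt}\bigl\langle v_t,h(\cdot+x)\bigr\rangle+\ee^{\ci yt}\bigl\langle v_t,h(\cdot+y)\bigr\rangle\ .
\end{align}
Applying~\eqref{eq_Bessel} to the two terms completes the proof.
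\end{proof}

\section{Proof of Lemma~\ref{lem_kernel}}\label{app_band}

Fix a Schwartz function $\psi$ with $\int\di u\,\psi(u)\ee^{\ci\xi u}=1$ for $|\xi|\leq2$. The function $u\mapsto p(t+u)(\sin u/u)^\ell$ is the Fourier transform of a finite complex measure on $[-2\ell,2\ell]$. Therefore
\begin{align}
p(t)=\int_\R\di u\,\ell\,\psi(\ell u)\Bigl(\frac{\sin u}u\Bigr)^\ell p(t+u)\ .
\end{align}
The factor $|\sin u/u|^\ell$ is at most one everywhere, and at most $\ee^{-\ell}$ for $|u|>3$. Averaging over $t=j/m$ gives the claimed inequality with
\begin{align}
\kappa(t):=\frac\ell m\sum_{j=1}^m\bigl|\psi\bigl(\ell(t-j/m)\bigr)\bigr|\quad\textnormal{for }t\in[-3,4]\ ,
\end{align}
and $\kappa:=0$ elsewhere. Clearly $\int\kappa\leq\int|\psi|$. From $|\psi(u)|\lesssim(1+u^2)^{-1}$ we get $\kappa\lesssim\frac\ell m\bigl(2+\frac{\pi m}\ell\bigr)\lesssim1+\frac\ell m$. Since $\beta_0$ is bounded below on $[-3,4]$, it follows that $\kappa\lesssim(1+\ell/m)\beta_0$.\qed

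\end{document}
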